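# Majorization Is Asymptotically Free: An Optimal Generalized Alternating Direction Method of Multipliers for Convex Composite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Majorizing the smooth terms of a convex composite program makes the subproblems of the alternating direction method of multipliers (ADMM) tractable, but it also shortens the steps. We determine how much of this loss is unavoidable. We construct a majorized generalized ADMM whose relaxation factor rises to $2$ and then falls again. Its last iterate has KKT residual at most $\varepsilon$ after $\|\mathcal M\|D/\varepsilon+8\sqrt{LD/\varepsilon}+2$ iterations. Here $D$ is the initial distance to the KKT set, $L$ is the norm of the majorization operator, and $\mathcal M$ is the metric of the ADMM without majorization. The first term, including its constant, is the best known bound for the unmajorized method. If that term is doubled, $O(1+\sqrt{LD/\varepsilon})$ gradient evaluations suffice. We also prove lower bounds for linear-span splitting methods. They show that the leading constant of our main inequality is exact, and that its trade-off between relaxation, majorization and gradient evaluations is optimal up to absolute constants.

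## 1. Introduction

Let $\mathcal X$, $\mathcal Y$ and $\mathcal Z$ be finite dimensional Euclidean spaces, and consider
$$
\min_{x\in\mathcal X,\,y\in\mathcal Y}\big\{p(x)+f(x)+q(y)+g(y)\ \big|\ \mathcal A^*x+\mathcal B^*y=c\big\}.\tag{1}
$$
The functions $p,q$ are closed proper convex, $f,g$ are convex with Lipschitz gradients, and $\mathcal A:\mathcal Z\to\mathcal X$, $\mathcal B:\mathcal Z\to\mathcal Y$ are linear. One ADMM iteration, which we call a *sweep*, consists of an $x$-subproblem, a $y$-subproblem and a multiplier update.

When $f$ and $g$ are not quadratic, these subproblems are usually hard. Li, Sun & Toh [2] therefore replaced $f$ by a quadratic upper bound
$$
f(x)\le f(x')+\langle\nabla f(x'),x-x'\rangle+\tfrac12\|x-x'\|^2_{\widehat\Sigma_f},\tag{2}
$$
and treated $g$ in the same way. The subproblems can then be split by the symmetric Gauss–Seidel (sGS) technique [3]. Qin, Xiao & Li [1] combined majorization with the relaxation of Eckstein & Bertsekas [4], and proved convergence for every factor $\rho\in(0,2)$. They left the iteration complexity aside. In their Lyapunov function, $\widehat\Sigma_f$ and $\widehat\Sigma_g$ appear as proximal terms whose weight does not improve with $\rho$. This suggests the question studied here: can one have the easy subproblems of majorization together with the full speed of over-relaxation?

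The known results fall into two groups. The first concerns the Karush–Kuhn–Tucker (KKT) residual. After $N$ sweeps, the best iterate of the majorized ADMM has residual $o(N^{-1/2})$ [2]. Chen et al. [5] showed that the exponent $1/2$ cannot be improved uniformly for the last iterate or the ergodic average of the classical ADMM. Sun et al. [6] reached $O(1/N)$ without majorization by Halpern anchoring, with the best constant at $\rho=2$. Recently, Zhang, Liu & Zhang [7] extended Halpern acceleration to the majorized ADMM. There the majorization operators belong to the fixed preconditioner, so they enter the coefficient of $1/N$.

The second group gives the smooth terms the faster rate $1/N^2$. This was done for ADMM by Ouyang et al. [8], and with fewer gradient evaluations by sliding methods [9, 10]. Those estimates concern objective values, feasibility or gaps at averaged points. Optimal stationarity rates are known for problems without the coupling constraint [11, 12].

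Write $w=(x,y,z)$ and $\widehat\Sigma=\operatorname{Diag}(\widehat\Sigma_f,\widehat\Sigma_g,0)$. Let $\mathcal M$ be the metric of the unmajorized semi-proximal ADMM, defined in (7). We construct a method whose last iterate $w^N$ has a KKT residual vector $r$ with
$$
\langle r,w^N-w\rangle\le\tfrac14\|w-w^0\|^2_{\mathcal H}\quad\forall w,\qquad \mathcal H:=\frac1s\mathcal M+\frac1t\widehat\Sigma .\tag{3}
$$
This one inequality bounds the KKT residual, the infeasibility and the primal-dual gap. For $N$ sweeps, $G$ gradient evaluations and an integer $s\ge2$, we prove the following.

| | attained (Section 4) | necessary (Section 5) |
|---|---|---|
| coupling | every $s\le N$ | $s\le N$ |
| majorization | every $t\le N(N+1-s)/32$ | $t\le 10N(N+1-s)$ |
| gradients | $G\le 3+11\sqrt t$ | $G\ge\sqrt{t/5}-1$ |

Thus giving up about $m$ sweeps in the first term of $\mathcal H$ divides the majorization term by a factor of order $m$, and no larger gain is possible. In particular one can have $N\mathcal H\to\mathcal M$, even without knowing $N$ in advance.

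Several ingredients come from earlier work. Relaxing all three variables follows Xiao, Chen & Li [13] and [6]. Comparing each iterate with the final one follows Kim & Fessler [11] and Yoon et al. [14]; for constant relaxation, our weights $\lambda_k$ are those of the dual Halpern method in [14]. A related reduction of last-iterate bounds to regret bounds, for function values, is due to Defazio et al. [15]. The smooth terms are estimated as in accelerated gradient methods [16], and reusing a gradient is Lan's sliding idea [9]. What joins them here is Lemma 3.3. It turns an ergodic estimate into a last-iterate estimate without loss, and it involves no metric. The operators $\mathcal M$ and $\widehat\Sigma$ can therefore be treated separately, although they may be singular and need not commute.

Section 2 fixes the notation. Section 3 gives the algorithm and its basic properties. Section 4 proves the complexity estimates, Section 5 proves the lower bounds, and Section 6 concludes.

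## 2. Preliminaries

Let $\mathcal W:=\mathcal X\times\mathcal Y\times\mathcal Z$ and $F(w):=f(x)+g(y)$. For a self-adjoint $\mathcal G\succeq0$, write $\|w\|_{\mathcal G}^2:=\langle w,\mathcal Gw\rangle$. Convexity and majorization give
$$
0\le F(w)-F(w')-\langle\nabla F(w'),w-w'\rangle\le\tfrac12\|w-w'\|^2_{\widehat\Sigma}.\tag{4}
$$
It follows that
$$
\langle\nabla F(w)-\nabla F(w'),d\rangle\le\|w-w'\|_{\widehat\Sigma}\|d\|_{\widehat\Sigma}\qquad\forall d\in\mathcal W.\tag{5}
$$
Indeed, let $\Phi(w)$ be the middle expression of (4). For every real $\tau$,
$$
0\le\Phi(w-\tau d)\le\tfrac12\|w-w'\|^2_{\widehat\Sigma}-\tau\langle\nabla\Phi(w),d\rangle+\tfrac{\tau^2}2\|d\|^2_{\widehat\Sigma},
$$
and (5) is the discriminant condition.

Define the monotone operators
$$
\mathcal K(w):=\big(\partial p(x)+\mathcal Az,\ \partial q(y)+\mathcal Bz,\ c-\mathcal A^*x-\mathcal B^*y\big),\qquad \mathcal R:=\mathcal K+\nabla F.
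$$
The KKT set is $\mathcal W^*:=\mathcal R^{-1}(0)$, and the KKT residual is $\operatorname{Res}(w):=\operatorname{dist}(0,\mathcal R(w))$. The Lagrangian is
$$
\mathcal L(x,y;z):=p(x)+f(x)+q(y)+g(y)+\langle z,\mathcal A^*x+\mathcal B^*y-c\rangle .
$$
It is convex in $(x,y)$ and affine in $z$. Hence every $r\in\mathcal R(w')$ satisfies
$$
\mathcal L(x',y';z)-\mathcal L(x,y;z')\le\langle r,w'-w\rangle\qquad\forall w\in\mathcal W.\tag{6}
$$

The following condition is in force throughout.

**Assumption 1.** The penalty $\sigma$ is positive. The proximal operators $\mathcal S$ and $\mathcal T$ are self-adjoint and positive semidefinite, with $\widehat\Sigma_f+\mathcal S+\sigma\mathcal A\mathcal A^*\succ0$ and $\widehat\Sigma_g+\mathcal T+\sigma\mathcal B\mathcal B^*\succ0$.

Finally, $\mathcal M\succeq0$ is the self-adjoint operator determined by
$$
\|w\|^2_{\mathcal M}=\|x\|^2_{\mathcal S}+\|y\|^2_{\mathcal T}+\sigma^{-1}\|z+\sigma\mathcal B^*y\|^2 .\tag{7}
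$$

## 3. An optimal majorized and generalized ADMM

### 3.1. Algorithm's construction

The parameters are integers $m,s$ and a real number $t$ with
$$
1\le m\le s,\qquad s\ge2,\qquad 0<t\le(ms-1)/8 .\tag{8}
$$
The number of sweeps is $N:=s+m-1$. For $1\le k\le N$, set
$$
\rho_k:=\frac2m\min\{k,\,N+1-k,\,m\},\qquad \delta_k:=\frac{\rho_k}{2s},\qquad \theta_k:=\sum_{l\le k}\delta_l,\qquad \nu_k:=1-\theta_k ,
$$
with $\theta_0:=0$ and $\nu_0:=1$. The relaxation factors $\rho_k$ lie in $(0,2]$ and sum to $2s$, so $\theta_N=1$.

The sweeps are grouped into stages, each using one gradient evaluation. Put $k_0:=0$. If $2t\nu_{k_{i-1}}\le1$, put $k_i:=N$ and $G:=i$. Otherwise, let $k_i$ be the largest $k$ such that
$$
k_{i-1}<k<N\qquad\text{and}\qquad 2t(\theta_k-\theta_{k_{i-1}})^2\le\theta_k\nu_k .
$$
Lemma 3.1 shows that such a $k$ exists. Write $I_i:=\{k_{i-1}+1,\dots,k_i\}$, $\Delta_i:=\theta_{k_i}-\theta_{k_{i-1}}$ and $\beta_i:=1/(2t\Delta_i)$. Then
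$$
2t\Delta_i^2\le\theta_{k_i}\nu_{k_i}\quad(i<G),\qquad\qquad 2t\Delta_G\le1 .\tag{9}
$$

---

**Algorithm: OMGADMM**

**Step 0.** Choose $(m,s,t)$ satisfying (8), and $w^0,v^0\in\mathcal W$. Unless stated otherwise, $v^0=0$. Set $a^0:=w^0$ and $e^0:=0$. Perform Steps 1 and 2 for $i=1,\dots,G$.

**Step 1.** Set $E_{i-1}:=e^{k_{i-1}}$ and evaluate $\nabla F$ at
$$
b^i:=w^0+\theta_{k_i}^{-1}\big(a^{k_{i-1}}-w^0+\Delta_iE_{i-1}\big).
$$

**Step 2.** For each $k\in I_i$ in increasing order, form the centers
$$
\tilde w:=a^{k-1}+\nu_{k-1}v^{k-1}+\tfrac1{2s}(v^0-v^{k-1}),\qquad \hat w:=a^{k-1}+\nu_{k-1}E_{i-1}-\Delta_ie^{k-1}.
$$
Compute $w^k$ by the sweep
$$
\begin{aligned}
x^k&:=\arg\min_x\Big\{p(x)+\langle\nabla f(b^i_x),x\rangle+\tfrac{\beta_i}2\|x-\hat x\|^2_{\widehat\Sigma_f}+\tfrac12\|x-\tilde x\|^2_{\mathcal S}+\tfrac\sigma2\|\mathcal A^*x+\mathcal B^*\tilde y-c+\tilde z/\sigma\|^2\Big\},\\
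z^k&:=\tilde z+\sigma(\mathcal A^*x^k+\mathcal B^*\tilde y-c),\\
y^k&:=\arg\min_y\Big\{q(y)+\langle\nabla g(b^i_y),y\rangle+\tfrac{\beta_i}2\|y-\hat y\|^2_{\widehat\Sigma_g}+\tfrac12\|y-\tilde y\|^2_{\mathcal T}+\tfrac\sigma2\|\mathcal A^*x^k+\mathcal B^*y-c+z^k/\sigma\|^2\Big\}.
\end{aligned}
$$
Set $d^k:=(w^k-a^{k-1})/\nu_{k-1}$ and update
$$
a^k:=a^{k-1}+\delta_kd^k,\qquad v^k:=(1-\rho_k)v^{k-1}+\rho_kd^k,\qquad e^k:=e^{k-1}+\frac{\delta_k}{\Delta_i}(d^k-E_{i-1}).
$$

**Step 3.** Return $w^N$.

---

Both subproblems are strongly convex by Assumption 1, and both have the nonsmooth-plus-quadratic form used in [1].

The varying weight $\beta_i$ is compatible with the sGS technique. Suppose that $x$ consists of several blocks and that $p$ depends only on the first. Choose $\mathcal S_0\succeq0$ and write $\sigma\mathcal A\mathcal A^*+\mathcal S_0=\mathcal U+\mathcal D+\mathcal U^*$, with $\mathcal D\succ0$ block diagonal and $\mathcal U$ strictly block upper triangular. For $\mathcal S:=\mathcal S_0+\mathcal U\mathcal D^{-1}\mathcal U^*$, the operator
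$$
\mathcal P_0:=\sigma\mathcal A\mathcal A^*+\mathcal S=(\mathcal D+\mathcal U)\mathcal D^{-1}(\mathcal D+\mathcal U^*)
$$
is positive definite. Hence (2) holds with $\widehat\Sigma_f=L_f\mathcal P_0$ for some $L_f$. The $x$-subproblem then has Hessian $(1+\beta_iL_f)\mathcal P_0$. By [3, Theorem 1], one sGS cycle solves it, and the block factorizations never change.

### 3.2. Some useful lemmas

**Lemma 3.1.** *The stages are well defined, and $G\le\min\{N,\ 3+11\sqrt t\}$.*

*Proof.* Since $2t\nu_{N-1}=2t/(ms)\le1$, a stage that is not final has $k_{i-1}\le N-2$. For existence, it therefore suffices to prove $2t\delta_k^2\le\theta_k\nu_k$ for $1\le k<N$.

Let $n:=ms\delta_k$, $P:=ms\theta_k$ and $Q:=ms\nu_k$. These are positive integers. By (8), it is enough to show
$$
4PQ-n^2(P+Q-1)\ge0 .
$$
This is clear for $n=1$. Let $n\ge2$. The integers $ms\delta_l$ start and end at $1$ and change by at most one per step. Thus $P\ge n(n+1)/2$ and $Q\ge n(n-1)/2$. On this region the left side is nondecreasing in $P$ and in $Q$, and it vanishes at the corner.

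Clearly $G\le N$. For the other bound, write $\theta_k=\sin^2\psi_k$ with $\psi_k\in[0,\pi/2]$. Fix $1\le i\le G-3$, and put
$$
\psi:=\psi_{k_i+1},\qquad \psi':=\psi_{k_{i-1}},\qquad \vartheta:=\sqrt{2t}\,(\psi-\psi').
$$
Since $k_i+1\le k_{G-2}$ and stage $G-1$ is not final, we have $\sqrt{2t}\cos\psi>1$. Hence $\cos\psi'\le\cos\psi+\psi-\psi'\le(1+\vartheta)\cos\psi$. The maximality of $k_i$ gives
$$
\sin\psi\cos\psi<\sqrt{2t}\,\sin(\psi-\psi')\sin(\psi+\psi')\le\vartheta(2+\vartheta)\sin\psi\cos\psi .
$$
Therefore $\vartheta>\sqrt2-1$, and $\psi_{k_{i+1}}-\psi_{k_{i-1}}>(\sqrt2-1)/\sqrt{2t}$. These differences sum to at most $\pi$. Thus $G-3\le\pi(2+\sqrt2)\sqrt t\le11\sqrt t$. ∎

For $k\in I_i$, with the centers of sweep $k$, define
$$
u^k:=\mathcal M(\tilde w-w^k)+\beta_i\widehat\Sigma(\hat w-w^k),\qquad h^k:=\mathcal M(v^{k-1}-d^k)+\beta_i\widehat\Sigma(E_{i-1}-d^k).
$$
Put also $E_G:=e^N$. Summing the updates of $e^k$ over a stage gives
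$$
\Delta_iE_i=\sum_{k\in I_i}\delta_kd^k=a^{k_i}-a^{k_{i-1}} .\tag{10}
$$

**Lemma 3.2.** *For $k\in I_i$, we have $u^k\in\mathcal K(w^k)+\nabla F(b^i)$ and*
$$
w^k-w^0=\nu_{k-1}d^k+\sum_{l<k}\delta_ld^l,\qquad u^k=\nu_{k-1}h^k+\sum_{l<k}\delta_lh^l .\tag{11}
$$
*Moreover, $a^N=w^N$.*

*Proof.* The multiplier update is equivalent to
$$
\sigma(\mathcal A^*x^k+\mathcal B^*y^k-c)=z^k-\tilde z+\sigma\mathcal B^*(y^k-\tilde y).
$$
This is the third component of the inclusion. Substituting it into the optimality condition for $y^k$ gives the second component. The optimality condition for $x^k$ is the first.

The first identity in (11) follows from the definitions of $d^k$ and $a^k$. It gives $a^N=w^N$, because $\nu_{N-1}=\delta_N$. Next, the updates give
$$
\delta_lh^l=\tfrac1{2s}\mathcal M(v^{l-1}-v^l)+\tfrac1{2t}\widehat\Sigma(e^{l-1}-e^l).
$$
Inserting the centers and $w^k=a^{k-1}+\nu_{k-1}d^k$ into the definition of $u^k$ gives
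$$
u^k=\nu_{k-1}h^k+\tfrac1{2s}\mathcal M(v^0-v^{k-1})-\tfrac1{2t}\widehat\Sigma e^{k-1}.
$$
The second identity follows by telescoping. ∎

The next lemma uses nothing but (11). For $1\le k<N$, let
$$
\lambda_k:=\frac1{\nu_k}-\frac1{\nu_{k-1}}=\frac{\delta_k}{\nu_{k-1}\nu_k}>0 .
$$

**Lemma 3.3.** *For every $d\in\mathcal W$,*
$$
\langle u^N,w^N-w^0-d\rangle+\sum_{k<N}\lambda_k\langle u^k-u^N,w^k-w^N\rangle=\sum_{k=1}^N\delta_k\langle h^k,d^k-d\rangle .
$$

*Proof.* For $0\le k<N$, introduce the tail means
$$
\bar d^k:=\nu_k^{-1}\sum_{l>k}\delta_ld^l,\qquad \bar h^k:=\nu_k^{-1}\sum_{l>k}\delta_lh^l .
$$
By (11), $\bar d^0=w^N-w^0$ and $\bar h^0=u^N$. The terms containing $d$ therefore agree, and we may take $d=0$. Also by (11),
$$
w^k-w^N=\nu_k(d^k-\bar d^k),\qquad u^k-u^N=\nu_k(h^k-\bar h^k).
$$
We have $\nu_{k-1}\bar d^{k-1}=\delta_kd^k+\nu_k\bar d^k$, and likewise for $h$. Expanding the inner products gives
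$$
\delta_k\langle h^k,d^k\rangle+\nu_k\langle\bar h^k,\bar d^k\rangle-\nu_{k-1}\langle\bar h^{k-1},\bar d^{k-1}\rangle=\frac{\delta_k\nu_k}{\nu_{k-1}}\langle h^k-\bar h^k,d^k-\bar d^k\rangle .
$$
The right side equals $\lambda_k\langle u^k-u^N,w^k-w^N\rangle$. Sum over $1\le k<N$, and use $\nu_{N-1}\langle\bar h^{N-1},\bar d^{N-1}\rangle=\delta_N\langle h^N,d^N\rangle$. ∎

**Lemma 3.4.** *For every $d\in\mathcal W$,*
$$
\begin{aligned}
\sum_{k=1}^N\delta_k\langle h^k,d^k-d\rangle\le{}&\frac1{4s}\Big(\|d-v^0\|^2_{\mathcal M}-\|d-v^N\|^2_{\mathcal M}\Big)\\
&+\frac1{4t}\Big(\|d\|^2_{\widehat\Sigma}-\|d-E_G\|^2_{\widehat\Sigma}-\sum_{i=1}^G\|E_i-E_{i-1}\|^2_{\widehat\Sigma}\Big).
\end{aligned}
$$

*Proof.* The relaxation step satisfies
$$
2\rho_k\langle\mathcal M(v^{k-1}-d^k),d^k-d\rangle=\|d-v^{k-1}\|^2_{\mathcal M}-\|d-v^k\|^2_{\mathcal M}-\rho_k(2-\rho_k)\|v^{k-1}-d^k\|^2_{\mathcal M}.
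$$
Drop the last term, divide by $4s$ and sum over $k$. This bounds the part containing $\mathcal M$.

The function $e\mapsto\langle\widehat\Sigma(E_{i-1}-e),e-d\rangle$ is concave. Jensen's inequality and (10) give
$$
\begin{aligned}
\sum_{k\in I_i}\delta_k\beta_i\langle\widehat\Sigma(E_{i-1}-d^k),d^k-d\rangle&\le\frac1{2t}\langle\widehat\Sigma(E_{i-1}-E_i),E_i-d\rangle\\
&=\frac1{4t}\Big(\|d-E_{i-1}\|^2_{\widehat\Sigma}-\|d-E_i\|^2_{\widehat\Sigma}-\|E_i-E_{i-1}\|^2_{\widehat\Sigma}\Big).
\end{aligned}
$$
Sum over $i$ and use $E_0=0$. ∎

**Lemma 3.5.** *Let $\chi:=\nabla F(w^N)-\nabla F(b^G)$. Then $w^N-b^G=\Delta_G(E_G-E_{G-1})$, and*
$$
\sum_{k<N}\lambda_k\langle u^k-u^N,w^k-w^N\rangle\ge\langle\chi,w^N-w^0-E_G\rangle-\frac1{4t}\sum_{i=1}^{G-1}\|E_i-E_{i-1}\|^2_{\widehat\Sigma}.
$$

*Proof.* Put $\pi^0:=w^0$ and $\pi^i:=w^0+(a^{k_i}-w^0)/\theta_{k_i}$ for $1\le i\le G$. By (10),
$$
\pi^i-b^i=\Delta_i(E_i-E_{i-1})/\theta_{k_i}.\tag{12}
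$$
Since $\pi^G=w^N$, this proves the first assertion.

For $k<N$, the update of $a^k$ gives
$$
\lambda_k(w^k-w^0)=\frac{a^k-w^0}{\nu_k}-\frac{a^{k-1}-w^0}{\nu_{k-1}} .
$$
For $0\le i<G$, let $\Lambda_i:=\sum_{k\le k_i}\lambda_k=\theta_{k_i}/\nu_{k_i}$. Telescoping yields
$$
\sum_{k\le k_i}\lambda_k(w^k-w^N)=\Lambda_i(\pi^i-w^N)=w^N-w^0-\frac{w^N-a^{k_i}}{\nu_{k_i}} .\tag{13}
$$
For $i=G-1$, this vector equals $w^N-w^0-E_G$ by (10).

Let $\Phi(w):=F(w)-F(w^N)-\langle\nabla F(w^N),w-w^N\rangle$. Then $\Phi\ge0$, $\Phi(w^N)=0$, and $\Phi$ satisfies (4). By Lemma 3.2 and the monotonicity of $\mathcal K$,
$$
\langle u^k-u^N,w^k-w^N\rangle\ge\langle\nabla F(b^i)-\nabla F(b^G),w^k-w^N\rangle\qquad(k\in I_i).
$$
The right side vanishes for $i=G$. For $i<G$, write $\nabla F(b^i)-\nabla F(b^G)=\nabla\Phi(b^i)+\chi$. Multiply by $\lambda_k$ and sum. By (13), the terms containing $\chi$ total $\langle\chi,w^N-w^0-E_G\rangle$.

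By (13) and then (4), the other terms of stage $i$ total
$$
\begin{aligned}
&\big\langle\nabla\Phi(b^i),\ \Lambda_i(\pi^i-b^i)-\Lambda_{i-1}(\pi^{i-1}-b^i)-(\Lambda_i-\Lambda_{i-1})(w^N-b^i)\big\rangle\\
&\qquad\ge\Lambda_i\Phi(\pi^i)-\Lambda_{i-1}\Phi(\pi^{i-1})-\frac{\Lambda_i}2\|\pi^i-b^i\|^2_{\widehat\Sigma}.
\end{aligned}
$$
Here the upper bound in (4) was used at $\pi^i$, and convexity at $\pi^{i-1}$ and $w^N$. By (12) and (9),
$$
\frac{\Lambda_i}2\|\pi^i-b^i\|^2_{\widehat\Sigma}=\frac{\Delta_i^2}{2\theta_{k_i}\nu_{k_i}}\|E_i-E_{i-1}\|^2_{\widehat\Sigma}\le\frac1{4t}\|E_i-E_{i-1}\|^2_{\widehat\Sigma}.
$$
The values of $\Phi$ telescope to $\Lambda_{G-1}\Phi(\pi^{G-1})\ge0$, which completes the proof. ∎

## 4. Convergence analysis

**Theorem 4.1.** *Run OMGADMM with parameters (8), and put $r:=u^N+\nabla F(w^N)-\nabla F(b^G)$.*

**(I)** *We have $r\in\mathcal R(w^N)$, and for every $d\in\mathcal W$,*
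$$
\langle r,w^N-w^0-d\rangle\le\frac1{4s}\Big(\|d-v^0\|^2_{\mathcal M}-\|d-v^N\|^2_{\mathcal M}\Big)+\frac1{4t}\|d\|^2_{\widehat\Sigma}.\tag{14}
$$
*In particular, (3) holds when $v^0=0$.*

**(II)** *Let $v^0=0$, $\bar w\in\mathcal W^*$ and $R:=\|w^0-\bar w\|_{\mathcal H}$. Then*
$$
\operatorname{Res}(w^N)\le\|\mathcal H\|^{1/2}R,\qquad\|\mathcal A^*x^N+\mathcal B^*y^N-c\|\le\frac R{\sqrt{\sigma s}},\tag{15}
$$
$$
0\le\mathcal L(x^N,y^N;\bar z)-\mathcal L(\bar x,\bar y;\bar z)\le\tfrac14R^2 .\tag{16}
$$

*Proof.* **(I)** The inclusion follows from Lemma 3.2. Since $r=u^N+\chi$, Lemmas 3.3 and 3.5 give
$$
\langle r,w^N-w^0-d\rangle\le\sum_{k=1}^N\delta_k\langle h^k,d^k-d\rangle+\frac1{4t}\sum_{i=1}^{G-1}\|E_i-E_{i-1}\|^2_{\widehat\Sigma}+\langle\chi,E_G-d\rangle .
$$
By (5), the first assertion of Lemma 3.5, and (9),
$$
\langle\chi,E_G-d\rangle\le\Delta_G\|E_G-E_{G-1}\|_{\widehat\Sigma}\|E_G-d\|_{\widehat\Sigma}\le\frac1{4t}\Big(\|E_G-E_{G-1}\|^2_{\widehat\Sigma}+\|E_G-d\|^2_{\widehat\Sigma}\Big).
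$$
Now insert Lemma 3.4. Every term containing some $E_i$ cancels, and (14) remains.

**(II)** Monotonicity gives $\langle r,w^N-\bar w\rangle\ge0$. For $\zeta\in\mathcal W$ and $\tau>0$, take $w=\bar w-\tau\zeta$ in (3). Then
$$
\langle r,\zeta\rangle\le\frac{(R+\tau\|\zeta\|_{\mathcal H})^2}{4\tau}.
$$
Taking the infimum over $\tau$ yields $\langle r,\zeta\rangle\le R\|\zeta\|_{\mathcal H}$. The choices $\zeta=r$ and $\zeta=(0,0,r_z)$ give (15). The upper bound in (16) follows from (6) and (3) with $w=\bar w$, since $(\bar x,\bar y)$ is feasible. The lower bound is the saddle point property. ∎

Forming the vector $r$ explicitly costs one further gradient evaluation. We now choose the parameters.

**Corollary 4.1.** *Suppose that $\mathcal W^*\neq\emptyset$ and $L:=\|\widehat\Sigma\|>0$. Let $D>0$ be an upper bound for $\operatorname{dist}(w^0,\mathcal W^*)$.*

**(I)** *For integers $2\le s\le N$ and $0<t\le N(N+1-s)/32$, inequality (3) is attained with $N$ sweeps and at most $3+11\sqrt t$ gradient evaluations. For every $N\ge2$, one can obtain*
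$$
\operatorname{Res}(w^N)\le\Big(\frac{2\|\mathcal M\|}N+\frac{32L}{N^2}\Big)D .\tag{17}
$$

**(II)** *The accuracy $\operatorname{Res}(w^N)\le\varepsilon$ is reached with*
$$
N\le\|\mathcal M\|D/\varepsilon+8\sqrt{LD/\varepsilon}+2 .
$$
*It is also reached with $N\le2\|\mathcal M\|D/\varepsilon+12\sqrt{LD/\varepsilon}+2$ and $G\le3+16\sqrt{LD/\varepsilon}$.*

**(III)** *Suppose that $\operatorname{dist}(w,\mathcal W^*)\le\kappa\operatorname{Res}(w)$ whenever $\operatorname{Res}(w)\le\varepsilon_0$. Starting from such a point, the residual is halved by a run with*
$$
N=\big\lceil\max\{2,\ 8\kappa\|\mathcal M\|,\ 12\sqrt{\kappa L}\}\big\rceil,\qquad G\le3+22\sqrt{\kappa L}.
$$
*Restarting therefore gives linear convergence of the residual.*

*Proof.* By (15), applied to the KKT point nearest to $w^0$,
$$
\operatorname{Res}(w^N)\le\big(\|\mathcal M\|/s+L/t\big)\operatorname{dist}(w^0,\mathcal W^*).\tag{18}
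$$
Note also that $(ms-1)/8\ge ms/16$.

**(I)** If $s\ge(N+1)/2$, take $m=N+1-s$. Then $ms/16\ge mN/32$. Otherwise use the balanced parameters $m'=\lfloor(N+1)/2\rfloor$ and $s'=\lceil(N+1)/2\rceil\ge s$. They satisfy $(m's'-1)/8\ge N^2/32$. With $t=N^2/32$, they also give (17).

**(II)** Let $P:=\|\mathcal M\|D/\varepsilon$ and $Q:=LD/\varepsilon$. By (18), we need $P/s+Q/t\le1$. For the first claim, take $m=\lceil4\sqrt Q\rceil$, $s=\lceil P\rceil+m$ and $t=ms/16$, so that $Q/t\le m/s$. For the second, take $m=\lceil\sqrt{32Q}\rceil$, $s=\lceil2P\rceil+m$ and $t=2Q$. The counts follow from $N=s+m-1$ and Lemma 3.1.

**(III)** Use the balanced parameters with $t=4\kappa L\le N^2/32$. Then $\kappa(\|\mathcal M\|/s'+L/t)\le1/2$, and (18) applies. ∎

The hypothesis of (III) holds when $p,q,f,g$ are piecewise linear-quadratic, because polyhedral multifunctions are locally upper Lipschitz [17]. This covers the first class of test problems in [1].

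We next remove the need to fix $N$, while keeping the leading constant. Choose $w_0\in\mathcal W$, and put $r_0:=0$, $v_0:=0$ and $S_0:=0$. For $j\ge1$, let
$$
(m_j,s_j,t_j):=\Big(j^2,\,2j^3,\,\frac{j^5}8\Big),\qquad\alpha_j:=\frac{\log j}{\log(j+1)},\qquad S_j:=\alpha_jS_{j-1}+s_j,\qquad\mu_j:=\frac{s_j}{S_j}.
$$
In run $j$, apply OMGADMM with these parameters to the operator $\mathcal R-(1-\mu_j)r_{j-1}$. This only adds linear terms to $p$ and $q$ and shifts $c$. Start the run from
$$
w^0=\mu_jw_0+(1-\mu_j)w_{j-1},\qquad v^0=\mu_j\alpha_jv_{j-1}.
$$
From its output, set $w_j:=w^N$, $v_j:=v^N/\mu_j$ and $r_j:=r+(1-\mu_j)r_{j-1}\in\mathcal R(w_j)$.

**Theorem 4.2.** *Let $j(k)$ be the last run completed within a total of $k\ge2$ sweeps. These sweeps use $O(k^{7/8})$ gradient evaluations. The pair $(w_{j(k)},r_{j(k)})$ satisfies (3), with initial point $w_0$, for an operator $\mathcal H_k$ such that $k\mathcal H_k\to\mathcal M$. Consequently, for every $\bar w\in\mathcal W^*$,*
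$$
\limsup_{k\to\infty}\ k\operatorname{Res}(w_{j(k)})\le\|\mathcal M\|^{1/2}\|w_0-\bar w\|_{\mathcal M}.\tag{19}
$$

*Proof.* Fix $w=w_0+d$, and write $\Pi_j:=\langle r_j,w_j-w\rangle$ and $\mu:=\mu_j$. Apply (14) to run $j$, with $\mu d$ in place of $d$. Its left side is
$$
\begin{aligned}
&\big\langle r_j-(1-\mu)r_{j-1},\ (w_j-w)-(1-\mu)(w_{j-1}-w)\big\rangle\\
&\qquad=\mu\Pi_j-\mu(1-\mu)\Pi_{j-1}+(1-\mu)\langle r_j-r_{j-1},w_j-w_{j-1}\rangle .
\end{aligned}
$$
The last term is nonnegative by monotonicity for $j\ge2$. It vanishes for $j=1$, since $\mu_1=1$. Multiplying by $4s_j/\mu^2$, we obtain
$$
4S_j\Pi_j\le4\alpha_jS_{j-1}\Pi_{j-1}+\|d-\alpha_jv_{j-1}\|^2_{\mathcal M}-\|d-v_j\|^2_{\mathcal M}+\frac{16}{j^2}\|d\|^2_{\widehat\Sigma}.
$$
By convexity, $\|d-\alpha_jv_{j-1}\|^2_{\mathcal M}\le(1-\alpha_j)\|d\|^2_{\mathcal M}+\alpha_j\|d-v_{j-1}\|^2_{\mathcal M}$. Induction now gives
$$
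4S_j\Pi_j\le\|d\|^2_{\mathcal M}-\|d-v_j\|^2_{\mathcal M}+\omega_j\|d\|^2_{\widehat\Sigma},
$$
where $\omega_0:=0$ and $\omega_j:=\alpha_j\omega_{j-1}+16/j^2$. Thus (3) holds with the operator $(\mathcal M+\omega_j\widehat\Sigma)/S_j$.

Solving the two recursions,
$$
S_j=\sum_{i\le j}\frac{2i^3\log(i+1)}{\log(j+1)}\sim\frac{j^4}2,\qquad\omega_j=\sum_{i\le j}\frac{16\log(i+1)}{i^2\log(j+1)}\to0 .
$$
Run $i$ has $2i^3+i^2-1$ sweeps, so $k\sim j(k)^4/2$ and $k\mathcal H_k\to\mathcal M$. Run $i$ uses $O(i^{5/2})$ gradients, which gives the stated total. Finally, (19) follows from (3) as in Theorem 4.1(II). ∎

The right side of (19) does not involve $\widehat\Sigma$. It is the constant given by the Halpern method of [6] with $\rho=2$, in which every subproblem contains the non-quadratic function itself.

## 5. Worst-case examples

We take $\mathcal S=\mathcal T=0$ and $w^0=0$. A *linear-span splitting method* maintains a set of known vectors, initially $0$ and $c$. At no cost, it may form linear combinations and apply $\mathcal A,\mathcal A^*,\mathcal B,\mathcal B^*,\widehat\Sigma_f,\widehat\Sigma_g$. Iteration $k$ consists of three operations, whose results become known:

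1. at most one evaluation of $(\nabla f,\nabla g)$ at a known point;
2. computation of $x^k=\arg\min_x\{p(x)+\frac12\|x\|^2_{\beta\widehat\Sigma_f+\sigma'\mathcal A\mathcal A^*}-\langle u,x\rangle\}$, for a known $u$ and any $\beta,\sigma'>0$;
3. the analogous computation of $y^k$.

The output is any $w=(x,y,z)$ with $x\in\operatorname{span}\{x^1,\dots,x^N\}$. All coefficients may depend on the problem in an arbitrary way. This class contains the method of [1], its averaged, anchored and variable-penalty versions, and OMGADMM.

Part (I) below assumes only (16), which is weaker than (3). The examples join Nesterov's quadratic chain [18] in series with a chain of alternating pairs, similar to that of Woodworth & Srebro [19].

**Theorem 5.1.** *Consider a linear-span splitting method with $N$ iterations and at most $G$ gradient evaluations.*

**(I)** *Let $\sigma>0$, $s\ge2$ and $t>0$. Suppose that, for every problem (1) satisfying Assumption 1 and every $\bar w\in\mathcal W^*$, the output satisfies*
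$$
\mathcal L(x,y;\bar z)-\mathcal L(\bar x,\bar y;\bar z)\le\frac1{4s}\|\bar w\|^2_{\mathcal M}+\frac1{4t}\|\bar w\|^2_{\widehat\Sigma}.\tag{20}
$$
*Then $s\le N$, $\ t\le5(G+1)^2$ and $t\le10N(N+1-\lfloor s\rfloor)$.*

**(II)** *Let $1\le L\le N^2$. There is a problem with $\|\mathcal M\|=2$ and $\|\widehat\Sigma\|=L$ on which the output satisfies*
$$
\operatorname{Res}(w)\ge\frac1{16}\Big(\frac1N+\frac L{N^2}\Big)\operatorname{dist}(0,\mathcal W^*)>0 .
$$

*Proof.* Fix integers $n,l\ge1$, and let $\tau:=\sqrt{n/(4\sigma)}$. Take $x=(\xi,\eta)\in\mathbb R^n\times\mathbb R^{2l}$ and $y,z\in\mathbb R^{2l}$, with the constraint $\eta-y=0$. Let $g=0$, $\widehat\Sigma_g=0$, and
$$
f(x):=\frac18\sum_{i=1}^n(\xi_i-\xi_{i-1})^2\quad\text{with }\xi_0:=2n,\qquad\widehat\Sigma_f:=\operatorname{Diag}(I_n,0).
$$
Let $p$ and $q$ be the indicator functions of the sets
$$
\{\eta_1=\tau\xi_n/n,\quad\eta_{2i}=\eta_{2i+1}\ (1\le i<l),\quad\eta_{2l}\le\tau\}\qquad\text{and}\qquad\{y_{2i-1}=y_{2i}\ (1\le i\le l)\}.
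$$
Then (4) and Assumption 1 hold. Define $\bar w$ by
$$
\bar\xi_i:=2n-i,\qquad\bar\eta:=\bar y:=\tau(1,\dots,1),\qquad\bar z:=\sigma\tau(1,-1,\dots,1,-1).
$$

The only nonzero entry of $\nabla f(\bar x)$ is $-1/4$, in coordinate $\xi_n$. For $x\in\operatorname{dom}p$ and $y\in\operatorname{dom}q$, we therefore have
$$
f(x)\ge f(\bar x)-\tfrac14(\xi_n-n),\qquad\langle\bar z,\eta-y\rangle=\tfrac14\xi_n-\sigma\tau\eta_{2l}.\tag{21}
$$
Adding these relations gives
$$
\mathcal L(x,y;\bar z)-\mathcal L(\bar x,\bar y;\bar z)\ge n/4-\sigma\tau\eta_{2l}\ge0 .\tag{22}
$$
Since $(\bar x,\bar y)$ is feasible, $\bar w\in\mathcal W^*$. Direct calculation gives
$$
\|\bar w\|^2_{\mathcal M}=4l\sigma\tau^2=ln,\qquad\|\bar w\|^2_{\widehat\Sigma}=\sum_{j=n}^{2n-1}j^2\le\tfrac73n^3 .\tag{23}
$$

We claim that the output has $\eta_{2l}=0$ whenever $N\le n+l-1$ or $G<n$. Call a coordinate *active* if it is nonzero in some known vector, identifying the corresponding coordinates of $\eta$, $y$ and $z$. The free operations activate nothing. After $j$ gradient evaluations, only $\xi_1,\dots,\xi_j$ can be active among the coordinates of $\xi$.

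The $x$-subproblem separates into the groups $\{\xi_i\}$ for $i<n$, $\{\xi_n,\eta_1\}$, $\{\eta_{2i},\eta_{2i+1}\}$ and $\{\eta_{2l}\}$. The $y$-subproblem separates into the pairs $\{y_{2i-1},y_{2i}\}$. A group with zero linear term has minimizer zero. Hence no coordinate of $\eta$ is active before the $n$-th gradient evaluation. By induction, in iteration $n+i$ the $x$-subproblem reaches at most coordinate $2i+1$, and the $y$-subproblem at most coordinate $2i+2$. This proves the claim.

We may assume that the output lies in $\operatorname{dom}p\times\operatorname{dom}q\times\mathcal Z$, since otherwise its gap and its residual are infinite.

**(I)** The claim, together with (20), (22) and (23), gives
$$
1\le\frac ls+\frac{7n^2}{3t}\qquad\text{whenever }N\le n+l-1\text{ or }G<n.\tag{24}
$$

First take $n=1$ and $l=N$. In this example, replace $f$ by the linear function $-\xi_1/4$ and multiply $\widehat\Sigma_f$ by any $\epsilon>0$. The claim, (21) and (22) remain true, so $1\le N/s+\epsilon/t$. Letting $\epsilon\to0$ proves $s\le N$.

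Next take $n=G+1$ and $l=1$ in (24). Since $s\ge2$, we get $t\le\frac{14}3(G+1)^2$.

For the last bound, replace $s$ by $\lfloor s\rfloor$, which only weakens (20). Put $m:=N+1-s\ge1$. If $2m\le N$, take $n=2m$ and $l=s-m$ in (24), which gives $t\le\frac{28}3ms$. If $2m>N$, take $n=N$ and $l=1$, which gives $t\le\frac{14}3N^2$. In both cases $t\le10mN$.

**(II)** Let $\sigma=1$, so that $\|\mathcal M\|=2$, and let $n+l-1=N$. Let $\zeta$ be the vector obtained from $\bar w$ by replacing $\bar\xi_i$ with $i$. Because $\eta_{2l}=0<\tau$, the normal cones of $\operatorname{dom}p$ and $\operatorname{dom}q$ at the output are orthogonal to $\zeta_x$ and $\zeta_y$. Also $\mathcal A^*\zeta_x+\mathcal B^*\zeta_y=0$. By (21), every $r\in\mathcal R(w)$ thus satisfies
$$
\langle r,\zeta\rangle=\langle\nabla f(x),\zeta_x\rangle-\langle\bar z,\eta-y\rangle=\tfrac14(\xi_n-2n)-\tfrac14\xi_n=-\tfrac n2 .
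$$

Now use $\xi/\sqrt L$ as the variable in place of $\xi$. This makes $\|\widehat\Sigma\|=L$, and preserves both the claim and the last identity. In the new variables,
$$
\|\zeta\|^2\le\|\bar w\|^2\le\frac{7n^3}{3L}+\frac{3ln}2,\qquad\text{so}\qquad\operatorname{Res}(w)\ge\frac n{2\|\bar w\|}\ge\frac{\|\bar w\|}{14n^2/(3L)+3l}.
$$
For $(n,l)=(1,N)$, the last denominator is at most $8N$. For $(n,l)=(N,1)$, it is at most $8N^2/L$. The better of these two examples gives the assertion. The identity also applies at $w=0$, so $0\notin\mathcal W^*$. ∎

In the example proving $s\le N$, the function $f$ is linear. That bound therefore cannot be avoided by leaving $f$ unmajorized in the subproblems.

## 6. Conclusions

With a suitable schedule of relaxation factors, majorization adds only $O(\sqrt{LD/\varepsilon})$ sweeps to the best known last-iterate bound for the unmajorized ADMM. The subproblems keep their nonsmooth-plus-quadratic form, and at high accuracy most sweeps need no new gradient. Within the linear-span model, the coefficient $1/N$ of $\mathcal M$ in (3) is exact. The relations $t\asymp N(N+1-s)$ and $G\asymp\sqrt t$ are optimal up to absolute constants.

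We have not determined the best constant in the majorization term. For the KKT residual alone, our lower bound matches (17) in order but not in its constant. All results here are worst-case guarantees, and the practical performance of the method remains to be tested.
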